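# Where the Far Field Ends: Pairwise Overlaps Locate the Range of the Gaussian Score Approximation Within a Factor of Two in Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Vastola found that diffusion scores stay close to the linear score of a Gaussian at much lower noise than their multipole argument requires. We characterize when this approximation holds for the exact score of any data distribution with finite variance. Let $\Delta(t)$ be the relative entropy between the noised data and their Gaussian model at noise variance $t$. We prove
$$\Delta(t)\le\Phi(t)\le\Delta(t/2),$$
where $\Phi$ is the log-average of an explicit kernel over pairs of data points, minimized over reweightings of the data with an entropy penalty. There is no dependence on dimension and no condition on the spectrum, and the factor two is optimal. Thus, under additive Gaussian noise, the second moment method with a reweighted prior is always sharp up to this factor. The theorem extends to arbitrary reference distributions, to all Rényi orders above one, and to total variation. For point clouds of radius $R$ with top covariance eigenvalue at most $R^2/r$, we show that the worst-case threshold is asymptotic to $R^2/(2\log r)$ as $r\to\infty$. As applications, we bound from both sides how far an exact sampler can teleport, and we characterize minimax detection of any compact set of signals in Gaussian noise up to a factor $\sqrt2$ in amplitude. We also obtain a necessary capacity condition, with optimal constant, for subcritical Gaussian multiplicative chaos with a general kernel.

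## 1 Introduction

A diffusion model generates samples by following the score of the noise-corrupted data distribution. Wang and Vastola (2024) showed that over a long initial stretch this score can be replaced by that of a single Gaussian with the mean and covariance $\Sigma$ of the data. The Gaussian dynamics can be solved in closed form, so a sampler can skip that stretch. They call this *teleportation*.

Their theoretical support is a far-field expansion, valid when the noise variance $\sigma^2$ is much larger than $\operatorname{tr}\Sigma$. In their experiments the approximation survives even below the top eigenvalue of $\Sigma$. This leaves two questions. Which property of the data determines where the approximation ends? And is agreement of moments the only mechanism behind it?

A natural tool is the $\chi^2$ divergence from the Gaussian model. It is the sum of all squared multipole moments, and it is also an average over pairs of data points. Bounding it is the *second moment method*. This gives only a sufficient condition, because rare points can make $\chi^2$ infinite while the approximation is excellent. The usual remedy is to discard or down-weight points, with a choice tailored to each model.

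We prove that this remedy always succeeds, at the price of doubling the noise variance. The multipole condition, after reweighting, is therefore necessary as well as sufficient up to that factor.

### 1.1 Main contributions

- For any two distributions and any $a>1$, relative entropy at noise variance $t/a$ controls a reweighted Rényi divergence of order $a$ at variance $t$, which in turn controls relative entropy at $t$. A version for total variation also holds. (Sec. 3.1–3.3)
- For data with finite variance, this gives two-sided, dimension-free bounds on the error of the Gaussian score at every noise level, including levels below the top eigenvalue. (Sec. 3.4)
- We find the sharp worst-case threshold for bounded point clouds and show that the factor $a$ cannot be lowered. Among centered isotropic clouds on a sphere, the regular simplex is the least Gaussian. (Sec. 4.1)
- If projections of the data have exponential tails, the approximation holds in total variation once $\sigma^2\gg\|\Sigma\|_F$. (Sec. 4.2)
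- We apply the criterion to teleportation, minimax signal detection and multiplicative chaos. (Sec. 5)

All results concern exact scores. We make no claim about network training.

## 2 Mathematical formulation

### 2.1 Basics of noise and divergences

Write $t=\sigma^2>0$. For a distribution $p$ on $\mathbb R^d$, let $p_t$ denote the law of $X_t=X+\sqrt tZ$, where $X\sim p$ and $Z\sim N(0,I)$ are independent. We use the same symbol for its smooth positive density. With $P_tf(x)=\mathbb E f(x+\sqrt tZ)$, we have $\int f\,dp_t=\int P_tf\,dp$.

A *point cloud* is a finitely supported distribution. A *reweighting* of $p$ is a probability measure $\nu\ll p$. We write $p^E$ for $p$ conditioned on a set $E$.

For $a>1$, put $a'=a/(a-1)$ and
$$\mathsf D_a(P\|Q)=\frac1{a-1}\log\int\Big(\frac{dP}{dQ}\Big)^a dQ .$$
We use the standard inequalities (see Tsybakov, 2009, Sec. 2.4, for the last two)
$$\mathrm{KL}\le \mathsf D_a,\qquad \mathrm{TV}\le\tfrac12\sqrt{e^{\mathsf D_2}-1},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}.\tag{1}$$

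### 2.2 The Gaussian model and its multipole expansion

Whenever we discuss the Gaussian model, $p$ has finite variance. We center it and use principal axes, so its covariance is $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d\ge0)$.

**Gaussian model.** Let $g=N(0,\Sigma)$, whose noised score is $-(\Sigma+tI)^{-1}x$. We measure its error by
$$\mathcal E(t)=\mathbb E\big\|\nabla\log p_t(X_t)+(\Sigma+tI)^{-1}X_t\big\|^2,\qquad \Delta(t)=\mathrm{KL}(p_t\|g_t).$$
Appendix A.1 recalls that
$$\mathcal E\text{ is nonincreasing},\qquad \Delta(t)=\frac12\int_t^\infty\mathcal E(v)\,dv<\infty .\tag{2}$$

It also shows that $\mathcal E(t)$, divided by the mean squared norm of the score, is at most $\frac1d\sum_k\frac{\lambda_k}{\lambda_k+t}$. This relative error is small for *every* distribution once $t\gg\operatorname{tr}\Sigma/d$. We therefore study the unnormalized errors, which govern sampling accuracy.

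**Pair kernel.** Define
$$K_t(x,x')=\prod_{k=1}^d\frac{\lambda_k+t}{\sqrt{t(t+2\lambda_k)}}\exp\left(\frac{2(\lambda_k+t)x_kx_k'-\lambda_k(x_k^2+x_k'^2)}{2t(t+2\lambda_k)}\right).$$
This is Mehler's kernel. It reduces to $e^{\langle x,x'\rangle/t}$ when $\Sigma=0$. Define Hermite polynomials by $e^{\langle\theta,x\rangle-\theta^T\Sigma\theta/2}=\sum_{n\in\mathbb N^d}H_n(x)\theta^n/n!$. Then (Appendix A.2)
$$e^{\mathsf D_2(\nu_t\|g_t)}=\iint K_t\,d\nu\,d\nu=1+\sum_{n\ne0}\frac{(\mathbb E_\nu H_n)^2}{n!\,\prod_k(\lambda_k+t)^{n_k}}.\tag{3}$$
The first equality holds for every $\nu$, and the second holds whenever the left side is finite. The numbers $\mathbb E_\nu H_n$ are the *multipole moments*. For $\nu=p$, those of orders one and two vanish.

**Reweighted pair energy.** Our criterion is
$$\Phi(t)=\inf_{\nu\ll p}\Big\{2\,\mathrm{KL}(p\|\nu)+\log\iint K_t\,d\nu\,d\nu\Big\}.\tag{4}$$
The reweighting is needed. For a Laplace distribution on the line, $\iint K_t\,dp\,dp=\infty$ at every $t$, although $\Delta(t)\to0$.

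## 3 A two-sided criterion and its interpretation

In Sec. 3.1–3.3, $p$ and $q$ are arbitrary probability distributions on $\mathbb R^d$. The reference $q$ may be the Gaussian model, a Gaussian mixture or a point mass.

### 3.1 Proof method: constructing weights by reverse hypercontractivity

Let $T_\rho h(z)=\mathbb E h(\rho z+\sqrt{1-\rho^2}Z)$. Write $\|h\|_c=(\mathbb E h(Z)^c)^{1/c}$ and $\|h\|_0=\exp\mathbb E\log h(Z)$. The reverse hypercontractive inequality of Borell (1982) states that, for measurable $h\ge0$,
$$\|T_\rho h\|_c\ge\|h\|_b\qquad\text{if } c<b<1\text{ and }0\le\rho\le\sqrt{\tfrac{1-b}{1-c}} .$$

Fix $a>1$ and two noise variances $s>0$ and $t\ge as$. Set
$$\beta=1-\frac{as}{t}\in[0,1),\qquad \alpha=\frac\beta{1-\beta}.$$
Given $f>0$, let $F=P_{t-s}(f^{a'})$. Apply Borell's inequality to $h(z)=f(x+\sqrt tz)^{a'}$ with $b=1/a'$, $c=-\alpha$ and $\rho^2=s/t=(1-b)/(1-c)$. Since $T_\rho h(z)=F(x+\sqrt sz)$, we get
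$$\big(P_tf(x)\big)^{a'}\le\big(P_s(F^{-\alpha})(x)\big)^{-1/\alpha}.\tag{5}$$
For $\beta=0$, the right side means $\exp P_s(\log F)(x)$.

The next proposition turns this pointwise inequality into a single weight on the data that works for all test functions.

**Proposition 1.** *Let $\psi>0$ be measurable with $\psi\,p_s\le q_s$. If $\beta>0$, set $w=(P_s(\psi^\beta))^{1/\beta}$. If $\beta=0$, assume $\log\psi\in L^1(p_s)$ and set $w=\exp P_s(\log\psi)$. Then, for every measurable $f\ge0$,*
$$\int(P_tf)^{a'}\,w\,dp\le\int f^{a'}dq_t .\tag{6}$$

*Proof.* First let $f$ be bounded above and bounded away from zero. For $\beta>0$, Hölder's inequality gives
$$P_s(\psi^\beta)=P_s\big((F\psi)^\beta F^{-\beta}\big)\le\big(P_s(F\psi)\big)^\beta\big(P_s(F^{-\alpha})\big)^{1-\beta}.$$
Raise this to the power $1/\beta$ and use $(1-\beta)/\beta=1/\alpha$. Together with (5), this yields
$$w\,(P_tf)^{a'}\le P_s(F\psi).$$
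For $\beta=0$ the same bound holds $p$-almost everywhere, by (5) and Jensen's inequality:
$$w\,(P_tf)^{a'}\le\exp P_s\big(\log(F\psi)\big)\le P_s(F\psi).$$
In both cases, integrating against $p$ gives
$$\int w\,(P_tf)^{a'}dp\le\int F\psi\,dp_s\le\int F\,dq_s=\int f^{a'}dq_t .$$
For general $f$, apply this to $\min(f,M)+\delta$, then let $\delta\downarrow0$ and $M\uparrow\infty$. ∎

We pass from test functions to divergences by the duality of $L^a(q_t)$ and $L^{a'}(q_t)$. For a probability measure $\nu$,
$$\Big(\int P_tf\,d\nu\Big)^{a'}\le C\int f^{a'}dq_t\ \text{ for all }f\ge0\quad\Longrightarrow\quad \mathsf D_a(\nu_t\|q_t)\le\log C.\tag{7}$$

### 3.2 The criterion in relative entropy

**Theorem 2.** *For all distributions $p,q$ on $\mathbb R^d$, all $t>0$ and all $a>1$,*
$$\mathrm{KL}(p_t\|q_t)\ \le\ \inf_{\nu\ll p}\big\{a'\,\mathrm{KL}(p\|\nu)+\mathsf D_a(\nu_t\|q_t)\big\}\ \le\ \mathrm{KL}(p_{t/a}\|q_{t/a}).$$
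*In particular, for every $p$ with finite variance,*
$$\boxed{\ \Delta(t)\le\Phi(t)\le\Delta(t/2).\ }$$

The left inequality is the usual moment method. The right inequality is its converse.

*Proof.* For the left inequality, take $\nu$ for which both terms are finite. We have
$$(a-1)\log\frac{p_t}{q_t}=a\log\frac{p_t}{\nu_t}+\log\frac{\nu_t^aq_t^{1-a}}{p_t}.$$
Integrate against $p_t$ and apply Jensen's inequality to the last term. This gives
$$\mathrm{KL}(p_t\|q_t)\le a'\,\mathrm{KL}(p_t\|\nu_t)+\mathsf D_a(\nu_t\|q_t).$$
By data processing, $\mathrm{KL}(p_t\|\nu_t)\le\mathrm{KL}(p\|\nu)$.

For the right inequality, put $s=t/a$ and assume $\mathrm{KL}(p_s\|q_s)<\infty$. Then $\psi=q_s/p_s$ satisfies $\log\psi\in L^1(p_s)$, so Proposition 1 applies with $\beta=0$. Its weight obeys
$$\int\log w\,dp=-\mathrm{KL}(p_s\|q_s).$$
Let $m=\int w^{1/a'}dp$. It is positive, and it is at most one by (6) with $f=1$. Define $d\nu=m^{-1}w^{1/a'}dp$. By Jensen's inequality and (6),
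$$\Big(\int P_tf\,d\nu\Big)^{a'}\le m^{-a'}\int(P_tf)^{a'}w\,dp\le m^{-a'}\int f^{a'}dq_t .$$
Hence (7) gives $\mathsf D_a(\nu_t\|q_t)\le-a'\log m$. On the other hand,
$$a'\,\mathrm{KL}(p\|\nu)=a'\log m-\int\log w\,dp=a'\log m+\mathrm{KL}(p_s\|q_s).$$
Adding the two proves the claim. The boxed statement is the case $q=g$, $a=2$, by (3). ∎

### 3.3 The criterion in total variation

Closeness in total variation is a much weaker hypothesis, since it gives no control of tails. It still yields Rényi bounds after one set of data is removed.

**Theorem 3.** *Let $p,q$ be distributions on $\mathbb R^d$.*

*(a) Suppose $\mathrm{TV}(p_s,q_s)\le\varepsilon^2$ with $0<\varepsilon<1$. There is a set $E$ with $p(E)\ge1-\varepsilon$ such that, simultaneously for all $a>1$ and $t>as$,*
$$\mathsf D_a(p^E_t\|q_t)\le\frac{2t-as}{t-as}\,\log\frac1{1-\varepsilon}.$$

*(b) Conversely, for any $E$ with $p(E)>0$, put $V=e^{\mathsf D_2(p^E_t\|q_t)}$. Then*
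$$\mathrm{TV}(p_t,q_t)\le\min\Big\{p(E^c)+\tfrac12\sqrt{V-1},\ \ 1-\frac{p(E)}{2V}\Big\}.$$

*Proof.* (a) Take $\psi=\min(1,q_s/p_s)$ and $u=P_s\psi\in(0,1]$. Then
$$\int(1-u)\,dp=\mathrm{TV}(p_s,q_s)\le\varepsilon^2.$$
By Markov's inequality, $E=\{u\ge1-\varepsilon\}$ has mass at least $1-\varepsilon$. This set does not depend on $a$ or $t$.

Since $\psi^\beta\ge\psi$, the weight in Proposition 1 satisfies $w\ge u^{1/\beta}\ge(1-\varepsilon)^{1/\beta}$ on $E$. Therefore
$$\Big(\int P_tf\,dp^E\Big)^{a'}\le\int(P_tf)^{a'}dp^E\le(1-\varepsilon)^{-1-1/\beta}\int f^{a'}dq_t .$$
Now use (7) and $1+1/\beta=(2t-as)/(t-as)$.

(b) The first bound follows from $\mathrm{TV}(p_t,p^E_t)\le p(E^c)$ and (1). The second follows from $\min(p_t,q_t)\ge p(E)\min(p_t^E,q_t)$ and (1). ∎

### 3.4 Interpreting the criterion

**The score error is controlled at each noise level.** Theorem 2 loses nothing in the value of $\Delta$, so we may take differences.

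**Corollary 4.** *For every $p$ with finite variance and every $t>0$,*
$$\frac12\,\mathcal E(2t)\ \le\ \frac{\Phi(t)-\Phi(4t)}{t}\ \le\ \frac74\,\mathcal E(t/2).$$

*Proof.* Theorem 2 gives $\Delta(t)-\Delta(2t)\le\Phi(t)-\Phi(4t)\le\Delta(t/2)-\Delta(4t)$. Apply both parts of (2). ∎

**Vanishing multipoles are the only mechanism.** Consider any sequence of finite-variance distributions and noise variances $s$, in any dimensions. Say that *the multipoles vanish at $t$* if there are sets $E$ with $p(E)\to1$ and $\iint K_t\,dp^E dp^E\to1$. By (3), the whole multipole series of the retained data then tends to zero.

**Corollary 5.** *If the multipoles vanish at $s$, then $\mathrm{TV}(p_s,g_s)\to0$. If $\mathrm{TV}(p_s,g_s)\to0$, then they vanish at $cs$ for every fixed $c>2$. When $\|\Sigma\|_F/s\to0$, both statements also hold with $K_t(x,x')$ replaced by $e^{\langle x,x'\rangle/t}$.*

*Proof.* Apply Theorem 3 with $q=g$ and $a=2$. For the last sentence, use $q=\delta_0$ together with
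$$\mathrm{TV}\big(g_s,N(0,sI)\big)\le\|\Sigma\|_F/s.\tag{8}$$
This follows from Pinsker's inequality and $\mathrm{KL}(g_s\|N(0,sI))=\frac12\sum_k\big[\frac{\lambda_k}s-\log(1+\frac{\lambda_k}s)\big]\le\|\Sigma\|_F^2/(4s^2)$. ∎

The condition $\sigma^2\gg\operatorname{tr}\Sigma$ compares the noise with the overlap of a data point with itself. Corollary 5 shows that the relevant comparison is with the overlap of two independent data points, whose standard deviation is only $\|\Sigma\|_F$.

**Failure is witnessed by a coupling of the data with itself.** Let $p=\sum_ip_i\delta_{x_i}$ be a point cloud with all $p_i>0$. Substituting $\nu_i\propto p_ie^{v_i}$ in (4) gives the convex program
$$\Phi(t)=\min_v\Big\{\log\sum_{i,j}p_ip_jK_t(x_i,x_j)e^{v_i+v_j}-2\sum_ip_iv_i\Big\}.\tag{9}$$
The minimum is attained, because $\mathrm{KL}(p\|\nu)$ diverges at the boundary of the simplex of weights.

Let $\pi$ be a joint law of $(X,X')$ with both marginals $p$, and let $I_\pi$ be its mutual information. By Jensen's inequality, the objective in (9) is at least $\mathbb E_\pi\log K_t-I_\pi$. At a minimizer, stationarity says that $\pi_{ij}\propto p_ip_jK_t(x_i,x_j)e^{v_i+v_j}$ has marginals $p$, and this $\pi$ gives equality. Inserting the formula for $K_t$,
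$$\Phi(t)=\max_\pi\big\{\mathbb E_\pi\langle X,A_tX'\rangle-I_\pi\big\}-c_t,$$
where
$$A_t=\operatorname{diag}\Big(\frac{\lambda_k+t}{t(t+2\lambda_k)}\Big),\qquad c_t=\sum_k\Big[\frac{\lambda_k^2}{t(t+2\lambda_k)}-\log\frac{\lambda_k+t}{\sqrt{t(t+2\lambda_k)}}\Big].$$
The constant $c_t$ is the value of the same objective for two jointly Gaussian copies of $g$ with correlations $\lambda_k/(\lambda_k+t)$. So, up to the factor two, the approximation fails when two copies of the data can be aligned at a smaller information cost than two copies of the Gaussian model.

## 4 The extent of the far field

### 4.1 Orthogonal points are the worst case

**Theorem 6.** *Let $r$ be a positive integer and $R>0$.*

*(a) Let $p$ be a centered point cloud in the ball of radius $R$, with $\lambda_1\le R^2/r$. For all $t>0$ and $a\in(1,2]$,*
$$\Delta(t)\le\frac1{a-1}\Big(\frac{e^{aR^2/(2t)}}{r}\Big)^{a-1}.$$
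*Hence, at $t=cR^2/(2\log r)$ with fixed $c>1$, we have $\Delta(t)\to0$ as $r\to\infty$, uniformly over such clouds.*

*(b) Let $p$ be uniform on $\{\pm Re_1,\dots,\pm Re_r\}\subset\mathbb R^r$, and let $t=cR^2/(2\log r)$ with fixed $c>0$ and $r\to\infty$. If $c<1$, then $\mathrm{TV}(p_t,g_t)\to1$. For fixed $a>\max(1,c)$, we have $\inf_{\nu\ll p}\mathsf D_a(\nu_t\|g_t)\to\infty$.*

*(c) Among centered point clouds on the sphere of radius $R$ in $\mathbb R^d$ with covariance $(R^2/d)I$, the uniform distribution on a regular simplex maximizes $\Delta(t)$ for every $t$.*

The proof is in Appendix A.3.

**The trace condition improves by a logarithm.** For clouds on a sphere, $R^2=\operatorname{tr}\Sigma$. The sufficient noise variance is therefore lower than $\operatorname{tr}\Sigma$ by the factor $2\log(\operatorname{tr}\Sigma/\lambda_1)$ when the ratio $\operatorname{tr}\Sigma/\lambda_1$ is large. No larger factor holds for all clouds.

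**The factor $a$ is optimal.** Take the cloud in (b) and constants $1<c_1<c_2<a$. At the noise level given by $c_1$, relative entropy and total variation tend to zero. At the level given by $c_2$, every reweighting has diverging $\mathsf D_a$. Since $c_2/c_1$ can be arbitrarily close to $a$, neither Theorem 2 nor Theorem 3 holds with a smaller factor, even for $q=g$.

### 4.2 Exponential tails bring the threshold down to the Frobenius norm

**Proposition 7.** *Suppose the centered data satisfy $\mathbb E e^{\langle\theta,X\rangle}\le e^{B^2\theta^T\Sigma\theta}$ whenever $B^2\theta^T\Sigma\theta\le1$. Then*
$$\mathrm{TV}(p_t,g_t)\le(2B+1)\,\|\Sigma\|_F/t .$$

*Proof.* Let $\eta=B\|\Sigma\|_F/t$ and $E=\{x:B^2x^T\Sigma x\le t^2\}$. Since $\mathbb E X^T\Sigma X=\|\Sigma\|_F^2$, we have $p(E^c)\le\eta^2$.

Let $L$ and $L_E\le L$ be the densities of $p_t$ and $p(E)p^E_t$ with respect to $N(0,tI)$. Taking expectations under $N(0,tI)$,
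$$\mathbb EL_E^2=\iint_{E\times E}e^{\langle x,x'\rangle/t}dp\,dp\le\int_Ee^{B^2x^T\Sigma x/t^2}dp\le p(E)+(e-1)\eta^2 .$$
As $\mathbb EL_E=p(E)$, it follows that $\mathbb E(1-L_E)^2\le e\eta^2$. Thus
$$\mathrm{TV}(p_t,N(0,tI))=\mathbb E(1-L)_+\le\mathbb E(1-L_E)_+\le2\eta.$$
Combine this with (8). ∎

For an image-like spectrum $\lambda_k=\lambda_1/k$, we have $\|\Sigma\|_F\le1.3\lambda_1$ in every dimension, while $\operatorname{tr}\Sigma$ diverges. Under this tail assumption, the far field therefore reaches the order of the top eigenvalue.

## 5 Applications

### 5.1 How far a sampler can teleport

Consider idealized teleportation for bounded data. Draw a point from $g_t$ and follow the exact probability flow ODE down to some $t_0>0$. Let $\hat p$ be the law of the output.

The vector field is globally Lipschitz on $[t_0,t]$, so the flow is a bijection carrying $p_t$ to $p_{t_0}$. Hence $\mathrm{KL}(p_{t_0}\|\hat p)=\Delta(t)$ exactly. For a tolerance $\delta>0$, let
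$$t_\star=\inf\{t:\Delta(t)\le\delta\},\qquad t_\Phi=\inf\{t:\Phi(t)\le\delta\}.$$
Theorem 2 gives
$$t_\star\le t_\Phi\le2t_\star .$$
For a point cloud, the program (9) thus locates the lowest admissible noise scale $\sigma$ within a factor $\sqrt2$, without evaluating any score. This is about one step of the CIFAR-10 schedule used by Wang and Vastola.

### 5.2 Detecting an arbitrary set of signals

Let $S\subset\mathbb R^d$ be nonempty and compact. We observe $Y\sim N(x,sI)$ and test $x=0$ against $x\in S$. Let $\mathrm{Risk}_s(S)$ be the infimum, over tests, of the type I error plus the worst-case type II error. Define
$$\mathrm{cap}_t(S)=\Big(\min_{\nu}\iint e^{\langle x,x'\rangle/t}\,d\nu\,d\nu\Big)^{-1},$$
where $\nu$ ranges over probability measures on $S$.

**Theorem 8.** *For every such $S$ and all $t>2s$,*
$$\tfrac12\,\mathrm{cap}_s(S)\le\mathrm{Risk}_s(S)\le2\,\mathrm{cap}_t(S)^{1-2s/t}.$$

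*Proof.* Let $q=\delta_0$. For any prior $\nu$ on $S$, the risk is at least $1-\mathrm{TV}(\nu_s,q_s)$. The lower bound follows from (1) and (3).

For the upper bound, write $\kappa=\mathrm{cap}_t(S)$ and let $\nu$ be a minimizer. Perturbing $\nu$ toward $\delta_x$ shows that $\int e^{\langle x,x'\rangle/t}\nu(dx')\ge1/\kappa$ for every $x\in S$. Thus $f=\kappa\,\nu_t/q_t$ satisfies
$$P_tf\ge1\text{ on }S,\qquad\int f^2dq_t=\kappa.$$

Take $a=2$, so that $\beta=1-2s/t$, and let $F=P_{t-s}(f^2)$. Under the null, $\mathbb EF(Y)=\kappa$. Under any $x\in S$, inequality (5) gives $\mathbb EF(Y)^{-\alpha}\le1$. Reject when $F(Y)>\kappa^{1-\beta}$. By Markov's inequality, each error probability is at most $\kappa^\beta$. ∎

Along any sequence of problems, vanishing risk at $s$ forces $\mathrm{cap}_s\to0$. Conversely, $\mathrm{cap}_{cs}\to0$ for a fixed $c>2$ forces vanishing risk at $s$. The classical $\chi^2$ lower bound, with the best prior, therefore always finds the critical signal amplitude within a factor $\sqrt2$. If $S$ is finite and a group of orthogonal maps acts transitively on it, convexity of the energy shows that the uniform prior is best.

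### 5.3 Multiplicative chaos with a general kernel

Let $p$ be a probability measure on $\mathbb R^{\mathbb N}$, and let $Z_1,Z_2,\dots$ be independent standard normals. Put $C_n(x,x')=\sum_{i\le n}x_ix_i'$. For $\gamma>0$, the total mass of the Gaussian multiplicative chaos is the limit of the martingale
$$M_n^\gamma(p)=\int\exp\Big(\gamma\sum_{i\le n}x_iZ_i-\frac{\gamma^2}2C_n(x,x)\Big)\,p(dx).$$
The chaos is *subcritical* if this martingale is uniformly integrable.

**Theorem 9.** *If $M^\gamma_n(p)$ is uniformly integrable, there is a probability measure $\nu$ equivalent to $p$ such that*
$$\sup_n\mathbb E\,M_n^{\zeta}(\nu)^a<\infty\qquad\text{whenever }a>1,\ \zeta>0\text{ and }a\zeta^2<\gamma^2 .$$
*In particular, $\sup_n\iint e^{\theta C_n}\,d\nu\,d\nu<\infty$ for all $0<\theta<\gamma^2/2$.*

*Proof.* Define $p_s$, $q_s$ and $P_s$ on $\mathbb R^{\mathbb N}$ by adding independent noise to every coordinate, with $q=\delta_0$ and $s=\gamma^{-2}$. Then $M_n^\gamma(p)$ is the likelihood ratio of the first $n$ coordinates of $p_s$ and $q_s$, evaluated at $\sqrt sZ$. Uniform integrability gives $p_s=Lq_s$ for a finite-valued function $L\ge0$.

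Set $\psi=1/(1+L)$, so that $\psi p_s\le q_s$. Let $u=P_s\psi\in(0,1]$, and define $d\nu\propto e^{-1/u}dp$.

Fix $a$ and $t=\zeta^{-2}>as$, so $\beta>0$. If $f$ depends on finitely many coordinates, then (5) is a finite-dimensional inequality, and the proof of Proposition 1 applies unchanged. Moreover, $e^{-1/u}\le c_\beta u^{1/\beta}\le c_\beta w$ for a constant $c_\beta$. Hence
$$\int(P_tf)^{a'}d\nu\le C\int f^{a'}dq_t,$$
with $C$ independent of the number of coordinates. Applying (7) to the first $n$ coordinates gives $\mathbb EM_n^\zeta(\nu)^a\le C^{a-1}$. The last claim is the case $a=2$, since $\mathbb EM_n^\zeta(\nu)^2=\iint e^{\zeta^2C_n}d\nu\,d\nu$. ∎

The constant $1/2$ cannot be raised. For a log-correlated field on a $k$-dimensional cube, the chaos is subcritical when $\gamma^2<2k$ (Kahane, 1985), while finite energy for the kernel $|y-y'|^{-\theta}$ requires $\theta<k$.

## 6 Related work

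**Gaussian structure in diffusion models.** The question and the multipole viewpoint come from Wang and Vastola (2024). Li, Dai and Qu (2024) give further empirical evidence. Wang, Zavatone-Veth and Pehlevan (2026) analyze the consistency of linear models across training sets. Latourelle-Vigeant et al. (2026) derive Gaussian outputs from lazy training. Biroli et al. (2024) identify speciation and collapse scales by methods of statistical physics. These works do not give a necessary and sufficient condition for arbitrary data.

**Smoothed distributions and pairwise bounds.** Chen and Niles-Weed (2022) show that the first unmatched moment determines the decay of several divergences as the noise tends to infinity, with the distributions held fixed. Kolchinsky and Tracey (2017) bound the entropy of a mixture from both sides using pairwise distances. Applied to $\Delta$, their bounds leave an additive gap that persists even for Gaussian data. The duality behind (9) is standard in entropic optimal transport (Feydy et al., 2019). Its two-sided relation to $\Delta$ is the new part.

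**The second moment method.** The lower bound in Theorem 8 is classical (Ingster and Suslina, 2003). Addario-Berry et al. (2010) study it for general combinatorial classes. Conditioning the prior is a standard refinement, and gaps of $\sqrt2$ have been observed in particular models (Banks et al., 2018; Perry et al., 2018). We know of no earlier proof that the gap is never larger.

**Reverse hypercontractivity and change of measure.** Liu, van Handel and Verdú (2020) use reverse hypercontractivity to prove converse theorems in information theory. That is the closest precedent for our use of (5). For multiplicative chaos, capacity conditions go back to Kahane (1985). The strongest necessary condition we know for general kernels is due to Shamov (2016). He identifies subcritical chaos with random shifts of a Gaussian measure, a viewpoint we use in Theorem 9. By a factorization argument, he obtains polynomial moments of the kernel after a change of measure. Theorem 9 gives exponential moments with the optimal constant.

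**Extremal clouds.** The geometric Brascamp–Lieb inequality and the lifting that exposes the simplex are tools of Ball (1989, 1991). We apply them to likelihood ratios.

## 7 Discussion

For data with finite variance, the range of the Gaussian score approximation is determined, within a factor two in noise variance, by a reweighted average over pairs of data points. This has two implications for the study of diffusion models.

**Choosing a diagnostic.** The covariance spectrum alone cannot locate the threshold. A Gaussian and the cloud in Theorem 6(b) can share a spectrum, yet the first has $\Delta\equiv0$ and the second attains the worst case. Unweighted moments can also mislead, because of rare points. The quantity $\Phi$ accounts for both effects.

**Comparing with richer models.** Theorems 2 and 3 allow any reference distribution. They apply equally to the low-rank Gaussian mixtures that Wang and Vastola fit at lower noise, although the pair kernel then generally has no closed form.

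## 8 Limitations and future work

**Learned scores and real images.** Our results apply to a training set or to a population, but they do not determine which score a network learns. They hold below the top eigenvalue, but they do not assert that natural images have small $\Phi$ there. We have not evaluated $\Phi$ on image data.

**Computation and endpoints.** Program (9) involves all pairs of points, and the test in Theorem 8 need not be efficient. Theorems 3(a), 8 and 9 require a strict inequality between the two noise levels, and we make no claim at the endpoint.

## A Detailed derivations

### A.1 Score error and relative entropy

Let $J(t)=\mathbb E\|\nabla\log p_t(X_t)\|^2$. Since $\nabla\log p_t(X_t)=-\mathbb E[Z\mid X_t]/\sqrt t$, we have $J(t)\le d/t$. Integration by parts and $\operatorname{Cov}(X_t)=\Sigma+tI$ give
$$\mathcal E(t)=J(t)-\operatorname{tr}(\Sigma+tI)^{-1}.$$
Consequently,
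$$\frac{\mathcal E(t)}{J(t)}\le1-\frac td\operatorname{tr}(\Sigma+tI)^{-1}=\frac1d\sum_k\frac{\lambda_k}{\lambda_k+t}.$$

Let $h$ denote differential entropy. Because $p_t$ and $g_t$ share their first two moments,
$$\Delta(t)=h(g_t)-h(p_t)\le\tfrac12\log\det(I+\Sigma/t),$$
which tends to zero as $t\to\infty$. De Bruijn's identity $\frac d{dt}h(p_t)=J(t)/2$, valid under finite variance (Barron, 1986), gives $\Delta'=-\mathcal E/2$. This proves the integral formula in (2).

For monotonicity, realize $X_t$ as $X$ plus a Brownian motion and set
$$V_t=(\Sigma+tI)\nabla\log p_t(X_t)+X_t=\Sigma\,\nabla\log p_t(X_t)+\mathbb E[X\mid X_t].$$
For $s<t$, each summand on the right is the conditional expectation, given $X_t$, of its counterpart at $s$. For the first, differentiate $p_t=p_s*N(0,(t-s)I)$. For the second, use the Markov property. So the second moment of each coordinate $V_{t,k}$ is nonincreasing in $t$, and so is $\mathcal E(t)=\sum_k\mathbb EV_{t,k}^2/(\lambda_k+t)^2$.

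### A.2 The pair kernel and the multipole series

Let $\varphi_t$ be the density of $N(0,tI)$. By Tonelli's theorem,
$$\int\frac{\nu_t^2}{g_t}=\iint\left[\int\frac{\varphi_t(y-x)\varphi_t(y-x')}{g_t(y)}\,dy\right]\nu(dx)\,\nu(dx').$$
The inner integral factors over coordinates. In a coordinate with data variance $\lambda$, completing the square gives
$$\frac{\lambda+t}{\sqrt{t(t+2\lambda)}}\exp\Big(\frac{(\lambda+t)(x+x')^2}{2t(t+2\lambda)}-\frac{x^2+x'^2}{2t}\Big),$$
which is the corresponding factor of $K_t$.

Let $\tilde H_n$ be the Hermite polynomials defined with $\Sigma+tI$ in place of $\Sigma$. They form an orthogonal basis of $L^2(g_t)$, with squared norms $n!\prod_k(\lambda_k+t)^{n_k}$. Their generating function shows that $P_t\tilde H_n=H_n$, so $\int\tilde H_n\,d\nu_t=\mathbb E_\nu H_n$. Parseval's identity for $\nu_t/g_t$ completes the proof of (3).

### A.3 Proof of Theorem 6

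We use the geometric Brascamp–Lieb inequality (Ball, 1989) in Gaussian form. If $u_i$ are unit vectors, $c_i>0$ and $\sum_ic_iu_iu_i^T\preceq I$, then for measurable $f\ge0$,
$$\mathbb E\prod_if(\langle u_i,Z\rangle)^{c_i}\le\big(\mathbb Ef(Z_1)\big)^{\sum_ic_i}.$$
The usual statement assumes $\sum_ic_iu_iu_i^T=I$ and allows a different function in each direction. Our form follows by completing the sum with directions that carry the constant function one.

**Comparison with orthogonal points.** Let $\tilde p=\sum_i\tilde p_i\delta_{Ru_i}$ be a cloud with $\|u_i\|=1$ and $\sum_i\tilde p_iu_iu_i^T\preceq I/r$. It need not be centered. Put $\xi(z)=\exp(Rz/\sqrt t-R^2/(2t))$ and
$$L=\sum_i\tilde p_i\,\xi(\langle u_i,Z\rangle),\qquad L_*=\frac1r\sum_{j=1}^r\xi(Z_j).$$
These are the likelihood ratios, against $N(0,tI)$, of $\tilde p_t$ and of a noised uniform cloud of $r$ orthogonal points. Both have mean one.

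Taking $c_i=r\tilde p_i$ and $f=e^{-\theta\xi/r}$ gives $\mathbb Ee^{-\theta L}\le\mathbb Ee^{-\theta L_*}$ for all $\theta>0$. Now use
$$y\log y=\int_0^\infty\big(e^{-\theta y}-1+y(1-e^{-\theta})\big)\frac{d\theta}{\theta^2}.$$
This identity holds because both sides vanish at $0$ and $1$ and have second derivative $1/y$. For fixed $y$ the integrand has constant sign, so Fubini's theorem applies. We obtain
$$\mathrm{KL}\big(\tilde p_t\|N(0,tI)\big)=\mathbb EL\log L\le\mathbb EL_*\log L_* .\tag{10}$$

**Part (a).** Lift $X\sim p$ to $(X,\pm\sqrt{R^2-\|X\|^2}\,e_j)\in\mathbb R^{d+r}$, with an independent uniform sign and an independent uniform $j\le r$. The lifted cloud $\tilde p$ lies on the sphere of radius $R$. Its second moment matrix is block diagonal and is at most $(R^2/r)I$.

Among Gaussians $Q$, the choice $Q=g_t$ minimizes $\mathrm{KL}(p_t\|Q)$. This fact, data processing and (10) give
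$$\Delta(t)\le\mathrm{KL}\big(p_t\|N(0,tI)\big)\le\mathbb EL_*\log L_*\le\frac{\log\mathbb EL_*^a}{a-1}.$$
By symmetry, $\mathbb EL_*^a=\mathbb E[\xi(Z_1)L_*^{a-1}]$. The function $y^{a-1}$ is subadditive and concave, so separating the first summand of $L_*$ gives
$$\mathbb EL_*^a\le r^{1-a}\,\mathbb E\xi(Z_1)^a+1=1+\big(e^{aR^2/(2t)}/r\big)^{a-1}.$$
This proves the bound. At $t=cR^2/(2\log r)$, it tends to zero for any fixed $a\in(1,\min(c,2))$.

**Part (b).** Here $\Sigma=\lambda I$ with $\lambda=R^2/r=o(t)$. Under $g_t$, we have $\max_j|Y_j|\le(\sqrt c+o(1))R$ with probability tending to one. Under $p_t$, we have $\max_j|Y_j|\ge(1-o(1))R$ with probability tending to one, because $\sqrt t=o(R)$. So $\mathrm{TV}(p_t,g_t)\to1$ when $c<1$.

Next let $\nu$ be any distribution on the $2r$ points. Use $(\sum_iy_i)^a\ge\sum_iy_i^a$ for $y_i\ge0$, and $\sum_i\nu_i^a\ge(2r)^{1-a}$. Then
$$\mathsf D_a(\nu_t\|g_t)\ge\mathsf D_a\big(N(Re_1,tI)\,\|\,g_t\big)-\log(2r).$$
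A Gaussian integral gives
$$\mathsf D_a\big(N(Re_1,tI)\,\|\,g_t\big)=\frac{aR^2}{2(t+a\lambda)}+\mathsf D_a\big(N(0,tI)\,\|\,g_t\big),$$
and the last term is nonnegative. Hence $\mathsf D_a(\nu_t\|g_t)\ge(a/c-1-o(1))\log r$ uniformly in $\nu$, which diverges when $a>c$.

**Part (c).** Lift each point $x$ to $(x,R/\sqrt d)\in\mathbb R^{d+1}$. The lifted cloud has squared radius $(d+1)R^2/d$ and second moment matrix $(R^2/d)I$. So (10) applies with this radius and $r=d+1$. The regular simplex lifts to $d+1$ orthogonal points and attains equality. Finally,
$$\mathrm{KL}\big(\tilde p_t\|N(0,tI)\big)=\Delta(t)+\mathrm{KL}\big(g_t\|N(0,tI)\big)+\frac{R^2}{2dt}.$$
The last two terms are the same for every cloud in the class, so the simplex maximizes $\Delta(t)$. ∎
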